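\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\let\CAL\mathcal
\newcommand{\R}{\mathbb{R}}
\newcommand{\transpose}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{An Elementary Convergence Proof of Fitted Value Iteration\\
for Preemptive Scheduling of EV Charging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Shao, Harirchi, Dave and Gupta that
fitted value iteration for their electric vehicle (EV) charging model converges
uniformly, in probability, to the optimal value functions. The original proof
uses Lipschitz estimates for the action sets and the value functions, followed
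by a uniform law of large numbers based on bracketing. We observe that the
arrival vector of the model takes finitely many values. The sampling error at
every state and action is therefore controlled by the same finite list of
empirical frequencies, and Bernoulli's law of large numbers suffices. The proof
is self-contained, adds no hypothesis, and yields an explicit error bound.
\end{abstract}

\section{Introduction}
An electric vehicle is often parked for much longer than it takes to charge. An
operator who may interrupt and resume charging can use this slack to move load
to cheaper hours. Shao, Harirchi, Dave and Gupta \cite{shao} model the
operator's task as a finite horizon dynamic program with state-dependent
constraints. The program is too large to solve exactly, so they replace each
expectation by a sample average and each value function by a fitted one. Their
main result \cite[Theorem 1]{shao} states that this procedure is consistent in
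the supremum norm. The aim of this paper is to prove that result by elementary
means.

\subsection{Related works}
Three lines of research bear on the proof.

\subsubsection{Value Iteration with Sampling and Fitting}
Gordon \cite{gordon} analyzed value iteration with non-expansive fitting
operators, and Munos and Szepesv\'ari \cite{munos} gave finite sample bounds
for fitted value iteration. Haskell et al.\ \cite{edp,universal} treated
empirical Bellman operators as random operators, and Li et al.\ \cite{lsg}
considered state-dependent action sets.

The closest work is \cite{shao} itself, which contains the only earlier proof
of the theorem known to us. That proof has four steps. The action
correspondence is Lipschitz, by perturbation bounds for linear systems
\cite{li,walkup}. The value functions are then Lipschitz, by a theorem of
Hinderer \cite{hinderer}. Together with compactness, this gives finite
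bracketing numbers and a uniform law of large numbers
\cite[Theorems 2.7.11 and 2.4.1]{vw}. Finally, the errors are propagated
backward in time. We keep the idea of the last step.

\subsubsection{Dynamic Programs with an Estimated Noise Law}
Comparing two dynamic programs through a distance between their transition laws
is a standard device. See M\"uller \cite{muller}, the simulation lemma of
Kearns and Singh \cite{kearns}, and Zhou et al.\ \cite{zhou}, who also treat
empirical noise laws. For finite models driven by exogenous noise, Wan et al.\
\cite{wan} plug in the empirical noise distribution and obtain guarantees that
do not depend on the number of endogenous states or actions. Our inequality
\eqref{eq:step} is an estimate of this familiar type. What we add is the
observation that it makes the Lipschitz and bracketing arguments of \cite{shao}
unnecessary.

\subsubsection{Optimization with Polyhedral Constraints}
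The continuous dependence of a polyhedron on its right-hand side is classical
\cite{walkup}. We need only a qualitative consequence, which we prove directly
by Fourier--Motzkin elimination \cite[Section 12.2]{schrijver}.

\subsection{Our Contribution}
\begin{enumerate}
\item We derive the convergence theorem from one pathwise inequality and the
weak law of large numbers for finitely many frequencies. No Lipschitz constant,
covering argument or compactness of the state space is used, and none of the
works cited above is needed in the proof.
\item We verify that the exact and empirical Bellman operators preserve bounded
continuous functions, so that the iteration is well defined. We also show how
to treat states from which no feasible schedule exists.
\end{enumerate}

\subsection{Outline of the Paper}
Section \ref{sec:model} recalls the model, and Section \ref{sec:fvi} states the
algorithm and the theorem. Section \ref{sec:properties} checks that the
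algorithm is well defined. The theorem is proved in Section \ref{sec:proof},
and Section \ref{sec:conclusion} concludes. Appendix \ref{app:feasible}
concerns infeasible states and is not used in the proof.

\subsection{Notations}
We write $\CAL C_b(\CAL X)$ for the bounded continuous real functions on
$\CAL X$, and $\norm{\cdot}_\infty$ for the supremum norm. For a function $q$
on a finite set, $\norm{q}_1=\sum_w|q(w)|$. Inequalities between vectors are
componentwise. A polyhedron is the solution set of finitely many non-strict
affine inequalities in a Euclidean space.

\section{Problem Formulation}\label{sec:model}
The model is that of \cite{shao}, with time slots
$s\in\CAL T=\{1,\dots,T\}$. An EV of category $i=(t,m,n)$ arrives at time $t$
and must receive $m$ units of electricity within $n$ slots, where $(m,n)$ comes
from a finite menu. The number of EVs in category $i$ is a random element of
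$\{0,\dots,\bar w^i\}$, where $\bar w^i<\infty$, and these numbers are
independent. Let $\CAL I_s$ be the set of categories present in slot $s$, and
let $\CAL I^1_s\subset\CAL I_s$ consist of those for which $s$ is the last slot.

\subsection{States and Constraints}
A state at time $s$ is a triple $x=(y,z,b)$. For $i=(t,m,n)\in\CAL I_s$, the
entry $y^i\in\{0,\dots,\bar w^i\}$ counts the EVs of that category, and
$z^i\in[0,m\bar w^i]$ is their unmet demand. The pair $b=(b^1,b^2)\in\R_+^2$
holds the grid bounds. Let $\CAL S_s$ be the set of all such triples. An
allocation $u\in\R^{\CAL I_s}$ costs $c_s^\transpose u$. With $r$ denoting the
charging rate, it must satisfy
\begin{equation}\label{eq:cons}
0\le u\le ry,\qquad u\le z,\qquad b^1\le\sum_{i\in\CAL I_s}u^i\le b^2,\qquad
u^i=z^i\ \text{ for } i\in\CAL I^1_s.
\end{equation}

\subsection{State Dynamics and Admissible Actions}
If the vector of new arrivals is $w$, the next state is
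\[
f_s(x,u,w)=\big(Ay+C_yw,\ A(z-u)+C_zw,\ b_{s+1}\big)\in\CAL S_{s+1}.
\]
The matrix $A$ drops the departing categories and carries the others forward,
$C_y$ and $C_z$ enter the new EVs and their demands, and $b_{s+1}$ is
prescribed. In particular, $f_s$ is affine. The arrival vector has bounded
integer entries, so \emph{its support $\CAL W_s$ is finite}. We denote its
probability mass function by $p_s$.

The dynamic program is posed on state spaces $\CAL X_s\subset\CAL S_s$, with
action sets $\Gamma_s(x)=\{u:(x,u)\in P_s\}$. Here $P_s$ is the polyhedron
defined by \eqref{eq:cons}, as in \cite{shao}, or more generally any polyhedron
contained in it. For a Bellman operator to take real functions on
$\CAL X_{s+1}$ to real functions on $\CAL X_s$, one needs
\begin{equation}\label{eq:feasible}
\Gamma_s(x)\ne\emptyset\quad\text{and}\quad f_s(x,u,w)\in\CAL X_{s+1}
\qquad\text{for all }x\in\CAL X_s,\ u\in\Gamma_s(x),\ w\in\CAL W_s.
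\end{equation}
This convention is implicit in \cite{shao}, and we adopt it throughout.
Appendix \ref{app:feasible} shows that it can always be met by discarding
exactly the states and actions of infinite cost.

\subsection{Dynamic Programming Recursion}
For any probability mass function $q$ on $\CAL W_s$, define
\begin{equation}\label{eq:H}
H^q_{s+1}(v)(x)=\inf_{u\in\Gamma_s(x)}\Big\{c_s^\transpose u
+\sum_{w\in\CAL W_s}q(w)\,v\big(f_s(x,u,w)\big)\Big\},\qquad x\in\CAL X_s.
\end{equation}
The choice $q=p_s$ gives the Bellman operator. The optimal value functions are
thus
\[
v^*_{T+1}=0,\qquad v^*_s=H^{p_s}_{s+1}(v^*_{s+1}),\quad s\in\CAL T.
\]

\section{Empirical Frequencies and Fitted Value Iteration}\label{sec:fvi}
The algorithm has three parameters: the number $k$ of noise samples, the number
$l$ of state samples, and the size $d$ of the approximating class. As in
\cite{shao}, they tend to infinity along arbitrary sequences $k(j),l(j),d(j)$.

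\subsection{Empirical Bellman Operator}
Draw independent samples $W_{s,1},\dots,W_{s,k(j)}$ from $p_s$, and let
$\hat p^j_s(w)$ be the fraction of them that equal $w$. Collecting equal
samples gives
\[
\frac1{k(j)}\sum_{i=1}^{k(j)}v\big(f_s(x,u,W_{s,i})\big)
=\sum_{w\in\CAL W_s}\hat p^j_s(w)\,v\big(f_s(x,u,w)\big).
\]
The empirical Bellman operator $\hat H^j_{s+1}$ of \cite{shao} uses the left
side in place of the expectation. It is therefore the operator \eqref{eq:H}
with $q=\hat p^j_s$.

\subsection{Composition with the Projection}
Let $\Pi^j_s:\CAL C_b(\CAL X_s)\to\CAL C_b(\CAL X_s)$ be the random projection
that fits a member of the class of size $d(j)$ at $l(j)$ sampled states, for
instance by least squares. Fitted value iteration is the recursion
\[
\hat v^j_{T+1}=0,\qquad
\hat v^j_s=\Pi^j_s\big(\hat H^j_{s+1}(\hat v^j_{s+1})\big),\quad s\in\CAL T.
\]
We use only the following properties of the projection.

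\begin{assumption}\label{asp:proj}
For every $s\in\CAL T$:
\begin{enumerate}[(i)]
\item There are random variables $\zeta^j_s$, tending to $0$ in probability as
$j\to\infty$, such that almost surely
\[
\norm{\Pi^j_s(v_1)-\Pi^j_s(v_2)}_\infty\le\norm{v_1-v_2}_\infty+\zeta^j_s
\qquad\text{for all }v_1,v_2\in\CAL C_b(\CAL X_s).
\]
\item The error $\eta^j_s:=\norm{\Pi^j_s(v^*_s)-v^*_s}_\infty$ tends to $0$ in
probability as $j\to\infty$.
\end{enumerate}
\end{assumption}

This is \cite[Assumption 1]{shao} along the sequence $(l(j),d(j))$, without its
requirement that the $\zeta^j_s$ be uniformly bounded. The first assertion
below is \cite[Theorem 1]{shao}.

\begin{theorem}\label{thm:main}
Under Assumption \ref{asp:proj}, for every $s\in\CAL T$ and $\kappa>0$,
\[
\lim_{j\to\infty}\mathbb P\big(\norm{\hat v^j_s-v^*_s}_\infty>\kappa\big)=0.
\]
Moreover, for every $j$, almost surely,
\begin{equation}\label{eq:bound}
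\norm{\hat v^j_s-v^*_s}_\infty\le\sum_{t=s}^T
\Big(\norm{v^*_{t+1}}_\infty\norm{\hat p^j_t-p_t}_1+\zeta^j_t+\eta^j_t\Big).
\end{equation}
\end{theorem}

\section{Continuity of Value Functions}\label{sec:properties}
The projections act on $\CAL C_b(\CAL X_s)$, so we must check that their
arguments lie in this space. Continuity has no other role in the proof. The
idea is to minimize over one coordinate of $u$ at a time.

\begin{lemma}\label{lem:elim}
Let $P$ be a polyhedron of pairs $(x,u)$ whose fibers $P(x)=\{u:(x,u)\in P\}$
are bounded. Then $K=\{x:P(x)\neq\emptyset\}$ is a polyhedron. If
$\CAL X\subset K$ and $\varphi$ is a continuous real function on
$\{(x,u)\in P:x\in\CAL X\}$, then $x\mapsto\min_{u\in P(x)}\varphi(x,u)$ is
continuous on $\CAL X$.
\end{lemma}

\begin{proof}
We may assume $P\ne\emptyset$. Let $u$ be scalar. The inequalities that involve
$u$ read $\alpha(x)\le u\le\beta(x)$, where $\alpha$ is a maximum and $\beta$ a
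minimum of finitely many affine functions. Both kinds of bound occur, because
the fibers are bounded. The set $K$ is cut out by the inequalities that do not
involve $u$, together with the conditions that each lower bound is at most each
upper bound. Hence it is a polyhedron. For $x\in\CAL X$,
\[
\min_{u\in P(x)}\varphi(x,u)
=\min_{\theta\in[0,1]}\varphi\big(x,(1-\theta)\alpha(x)+\theta\beta(x)\big).
\]
The right side minimizes a jointly continuous function over a fixed compact
interval, so it is continuous in $x$.

For a vector $u$, apply the scalar case to its last coordinate, with $x$ and
the other coordinates $u'$ as parameters. This gives a polyhedron $P'$ of pairs
$(x,u')$, with bounded fibers and the same set $K$, and a partial minimum that
is continuous on $\{(x,u')\in P':x\in\CAL X\}$. Induction on the dimension of
$u$ finishes the proof.
\end{proof}

Now let $v\in\CAL C_b(\CAL X_{s+1})$. By \eqref{eq:feasible}, the expression in
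braces in \eqref{eq:H} is defined on $\{(x,u)\in P_s:x\in\CAL X_s\}$. It is
continuous there because $f_s$ is affine, and it is bounded because
$0\le u^i\le r\bar w^i$. Lemma \ref{lem:elim} gives
$H^q_{s+1}(v)\in\CAL C_b(\CAL X_s)$ for every $q$. By backward induction,
$v^*_s$, $\hat H^j_{s+1}(\hat v^j_{s+1})$ and $\hat v^j_s$ all belong to
$\CAL C_b(\CAL X_s)$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Fix $j$, omit it from the notation, and set
$e_s=\norm{\hat v_s-v^*_s}_\infty$. For $x\in\CAL X_s$ and $u\in\Gamma_s(x)$,
write $x_w=f_s(x,u,w)$. The expressions minimized in
$\hat H_{s+1}(\hat v_{s+1})(x)$ and in $v^*_s(x)$ differ by
\[
\sum_{w\in\CAL W_s}\hat p_s(w)\big(\hat v_{s+1}(x_w)-v^*_{s+1}(x_w)\big)
+\sum_{w\in\CAL W_s}\big(\hat p_s(w)-p_s(w)\big)\,v^*_{s+1}(x_w).
\]
In absolute value, the first sum is at most $e_{s+1}$ and the second is at most
$\norm{v^*_{s+1}}_\infty\norm{\hat p_s-p_s}_1$. Neither bound depends on
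$(x,u)$. Since $|\inf g-\inf h|\le\sup|g-h|$, it follows that
\begin{equation}\label{eq:step}
\norm{\hat H_{s+1}(\hat v_{s+1})-v^*_s}_\infty
\le e_{s+1}+\norm{v^*_{s+1}}_\infty\norm{\hat p_s-p_s}_1.
\end{equation}
The triangle inequality, Assumption \ref{asp:proj}(i) and \eqref{eq:step} give,
almost surely,
\begin{align*}
e_s&\le\norm{\Pi_s\big(\hat H_{s+1}(\hat v_{s+1})\big)-\Pi_s(v^*_s)}_\infty+\eta_s\\
&\le e_{s+1}+\norm{v^*_{s+1}}_\infty\norm{\hat p_s-p_s}_1+\zeta_s+\eta_s.
\end{align*}
Summing from $s$ to $T$ and using $e_{T+1}=0$ proves \eqref{eq:bound}.

Now let $j\to\infty$. By the weak law of large numbers, each frequency
$\hat p^j_t(w)$ tends to $p_t(w)$ in probability. As $\CAL W_t$ is finite,
$\norm{\hat p^j_t-p_t}_1$ tends to $0$ in probability. So do $\zeta^j_t$ and
$\eta^j_t$, by Assumption \ref{asp:proj}. The finite sum in \eqref{eq:bound}
therefore tends to $0$ in probability. \qed

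\begin{remark}
The variance of $\hat p^j_t(w)$ is at most $p_t(w)/k(j)$, so the
Cauchy--Schwarz inequality gives
\[
\mathbb E\,\norm{\hat p^j_t-p_t}_1
\le\sum_{w\in\CAL W_t}\sqrt{p_t(w)/k(j)}\le\sqrt{|\CAL W_t|/k(j)}.
\]
The sampling terms in \eqref{eq:bound} thus have mean $O(k(j)^{-1/2})$. Since
$|\CAL W_t|$ can be exponential in the size of the menu, this estimate is not
meant as a practical rule for choosing $k$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We reproved the consistency of fitted value iteration for the charging model of
\cite{shao} by viewing the exact and empirical Bellman operators as one
operator evaluated at two probability vectors. The distance between these
vectors bounds the sampling error at all states and actions at once. The
argument relies on the arrivals being discrete, as they are in the model. For a
different model with atomless noise, the empirical law would not converge in
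total variation, and regularity arguments such as those of \cite{shao,zhou}
would again be relevant.

\appendix
\section{Removing Infeasible States}\label{app:feasible}
At some points of $\CAL S_s$, such as those with $b^1>b^2$, no action satisfies
\eqref{eq:cons}. Let $V_s:\CAL S_s\to\R\cup\{+\infty\}$ be given by the Bellman
recursion over all actions that satisfy \eqref{eq:cons}, with $V_{T+1}=0$ and
$\inf\emptyset=+\infty$. The largest set on which real functions can
approximate $V_s$ is
\[
\CAL X_s=\{x\in\CAL S_s:V_s(x)<\infty\}.
\]
We show that these sets satisfy \eqref{eq:feasible} for suitable polyhedra
$P_s$, and that $v^*_s=V_s$ on $\CAL X_s$.

Let $K_{T+1}$ be the whole Euclidean space containing $\CAL S_{T+1}$. For
$s=T,\dots,1$, put
\begin{align*}
P_s&=\{(x,u):\eqref{eq:cons}\text{ holds and }f_s(x,u,w)\in K_{s+1}
\text{ for all }w\in\CAL W_s\},\\
K_s&=\{x:P_s(x)\ne\emptyset\},
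\end{align*}
where $x$ and $u$ range over real vectors. Since $f_s$ is affine and $\CAL W_s$
is finite, Lemma \ref{lem:elim} shows inductively that all these sets are
polyhedra.

Suppose that $\CAL X_{s+1}=\CAL S_{s+1}\cap K_{s+1}$ and that
$v^*_{s+1}=V_{s+1}$ on this set, as is the case for $s=T$. Let $x\in\CAL S_s$,
and let $u$ satisfy \eqref{eq:cons}. Each $w\in\CAL W_s$ has positive
probability, so $\sum_wp_s(w)V_{s+1}(f_s(x,u,w))$ is finite exactly when
$(x,u)\in P_s$. Hence $\CAL X_s=\CAL S_s\cap K_s$, and \eqref{eq:feasible}
holds at time $s$. Only actions of infinite cost have been removed, so
$v^*_s=V_s$ on $\CAL X_s$. This completes the induction. Theorem
\ref{thm:main}, with these action sets, therefore applies on the entire set
where the optimal cost is finite.

\end{document}
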